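# A Short Proof of Identifiability for Measurement and Mechanistic Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier may come from a faulty recording or from a real change in the recorded process. Suhr, Kaltenpoth and Vreeken proved that, for almost every fixed polynomial Gaussian causal model, the observed distribution determines how often each failure occurs, up to an unavoidable ambiguity at sink nodes. We give a short proof of their full theorem, including generic linear independence of all mixture components. It uses a single statistic, the sum of the observed variables. In a simple linear submodel, the variance of this sum determines the equivalence class of a failure pattern. Its even moments then give a nonzero Vandermonde determinant, from which the theorem follows.

## 1 Introduction

An unusual reading can mean that a sensor is broken or that the quantity it monitors has changed. The first case is a *measurement anomaly* and corrupts only the reading. The second is a *mechanistic anomaly* and can spread to downstream variables. Before estimating the rates of these failures from unlabeled data, one needs to know that the data distribution determines them.

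Consider the graph $1\to2$ with true values $X_1^*=U_1$ and $X_2^*=X_1^*+U_2$, where the $U_j$ are independent with variances $\sigma_j^2$. Suppose a failure at node 1 substitutes a fresh draw of variance $\tau_1^2$. Apart from the common term $\sigma_2^2$, the sum of the two readings has variance $4\sigma_1^2$ with no failure, $\sigma_1^2+\tau_1^2$ with a measurement failure, $4\tau_1^2$ with a mechanistic failure, and $2\tau_1^2$ with both. For generic parameters, one variance separates all four cases.

Suhr, Kaltenpoth and Vreeken [1] proved generic identifiability of the failure rates for arbitrary DAGs with polynomial mechanisms and Gaussian noise. The main obstacle is that one failure can hide the type of another, so many failure patterns have the same distribution. Their proof passes through seven lemmas, two auxiliary theorems, and the identifiability of multivariate Gaussian mixtures.

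We show that the computation in the example suffices for every DAG. Our contributions are twofold: (i) We prove that the variance of the sum separates all structurally inequivalent failure patterns, by inspecting the last node at which two patterns differ. (ii) We deduce the full theorem of [1] from this one lemma, with an explicit polynomial whose zero set contains all exceptional parameters.

## 2 Related Work

We relate the argument to work on mixture identifiability and on mixtures of interventions.

Identifiability of finite Gaussian mixtures is classical [2, 3], and our general tools are also well known. Moment determinants are studied by Lindsay [4]. Kalai, Moitra and Valiant [5] learn Gaussian mixtures from moments of one-dimensional projections. Allman, Matias and Rhodes [6] prove generic rank statements by specializing to Vandermonde matrices. The expansion of a linear causal model over paths goes back to Wright [7].

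In the causal setting, Kumar and Sinha [8] identify mixtures of perfect interventions on discrete networks under positivity and exclusion assumptions. Kumar, Shiragur and Uhler [9] treat single-node interventions on linear Gaussian models. In these settings the variables are recorded correctly, so the two anomaly types need not be separated.

The closest work is [1], which contains the model, the theorem and, to our knowledge, its only earlier proof. We keep its strategy of showing that a polynomial moment determinant is nonzero on a linear submodel. Unit edge weights, comparison of variance coefficients, and recovery of rates from ratios of weights also occur there. The new ingredient is Lemma A.2. It replaces both the classification of failure patterns by isomorphism of reduced graphs and the separate analysis of single failures. It also makes the determinant explicit, so that no theorem on Gaussian mixtures or moment uniqueness is needed.

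## 3 Causal Model

We recall the model of [1]. Let $G$ be a known DAG whose nodes $1,\dots,d$ are numbered in topological order, and let $\mathcal S$ be its set of sinks. Node $j$ has a latent value $X_j^*$ and an observed value $X_j$.

### 3.1 Anomaly-free Model

Without anomalies, $X_j=X_j^*=f_j(X^*_{\mathrm{Pa}(j)})+U_j$, where $U_j=\sigma_j\eta_j$ and $\eta_j$ is standard Gaussian. Each $f_j$ is a linear combination of a fixed finite set of monomials in the parents of $j$. We require only that this set contain $x_k$ for every $k\in\mathrm{Pa}(j)$, and we write $\beta\in\mathbb R^N$ for the vector of all coefficients.

Taking all monomials of degree at most $r$, for any $r\ge1$, gives the polynomial model of [1]. Taking only the $x_k$ gives its linear model.

### 3.2 The Two Anomaly Types

An *assignment* $a$ specifies a state $a_j=(z_j,w_j)\in\{0,1\}^2$ at each node. Here $z_j=1$ marks a mechanistic anomaly and $w_j=1$ a measurement anomaly. The state $(0,0)$ is *clean*. Under $a$,

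$$
\begin{aligned}
X_j^*&=(1-z_j)\big(f_j(X^*_{\mathrm{Pa}(j)})+U_j\big)+z_j\,O_j^{\rm mech},\\
X_j&=(1-w_j)\,X_j^*+w_j\,O_j^{\rm meas},
\end{aligned}
\tag{1}
$$

where $O_j^{\rm mech}=\alpha_j+\tau_j\eta_j'$ and $O_j^{\rm meas}=\alpha_j+\tau_j\eta_j''$. The $3d$ noises $\eta_j,\eta_j',\eta_j''$ are independent standard Gaussians. The parameters are

$$
\theta=(\beta,\sigma,\alpha,\tau)\in\Theta=\mathbb R^N\times(0,\infty)^d\times\mathbb R^d\times(0,\infty)^d .
$$

Each sample has a hidden random assignment $A$ with $A_j=(Z_j,W_j)$. The indicators $Z_j\sim\mathrm{Bernoulli}(\pi_j^{\rm mech})$ and $W_j\sim\mathrm{Bernoulli}(\pi_j^{\rm meas})$ are mutually independent and independent of the noises.

## 4 Identifiability of Intervention Probabilities

As in [1], we fix $\theta$ and ask what the distribution of $\mathbf X=(X_1,\dots,X_d)$ reveals about $\boldsymbol\pi$.

**Assignment-conditional laws.** Let $\mu_a^\theta$ be the law of $\mathbf X$ under $a$. The vector $(\mathbf X^*,\mathbf O^{\rm meas})$ has a Lebesgue density on $\mathbb R^{2d}$, namely a product of Gaussian conditional densities. Since $\mathbf X$ consists of $d$ distinct coordinates of this vector, $\mu_a^\theta$ has a density too.

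**Definition 4.1 (Structural equivalence [1]).** We write $a\sim b$ if $\mu_a^\theta=\mu_b^\theta$ for every $\theta\in\Theta$.

**Mixture weights and reduced probabilities.** Choose representatives $a^{(0)},\dots,a^{(M-1)}$ of the equivalence classes, and write $\mu_i^\theta$ for their laws. The observed distribution is

$$
\sum_{i=0}^{M-1}m_i\,\mu_i^\theta,\qquad m_i=P\big(A\sim a^{(i)}\big).
\tag{2}
$$

Put $\rho_j=P(A_j\ne(0,0))$. The *reduced intervention probabilities* $\boldsymbol\pi_{\rm red}$ consist of $\pi_j^{\rm mech},\pi_j^{\rm meas}$ for $j\notin\mathcal S$ and $\rho_j$ for $j\in\mathcal S$. As in [1], we assume that they lie in $[0,1)$. Equivalently, the all-clean assignment $\mathbf 0$ has positive probability.

**Theorem 4.2 (Generic identifiability, short form).** *For Lebesgue-almost every $\theta\in\Theta$, the mixture (2) determines $\boldsymbol\pi_{\rm red}$.*

Appendix A contains the full statement and the complete proof. The proof uses three elementary facts:

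- If $Y\sim\mathcal N(0,V)$, then $\mathbb E[Y^{2k}]=(2k-1)!!\,V^k$, where $(-1)!!=1$.
- The Vandermonde determinant is $\det[V_i^k]_{i,k=0}^{M-1}=\prod_{i<l}(V_l-V_i)$.
- The zero set of a nonzero real polynomial is Lebesgue-null.

## 5 Conclusion

We reproved generic identifiability of measurement and mechanistic anomaly rates from the variance of a single sum. The same computation determines which assignments are equivalent, shows that inequivalent ones have generically independent laws, and isolates the weights that give the rates.

**Limitations.** As in [1], the graph and $\theta$ are treated as known. Our determinant condition is sufficient for identifiability, and we do not claim that it is necessary. It involves moments of order exponential in $d$, so it does not by itself give a practical estimator.

**Future Work.** There are only $2d-|\mathcal S|$ reduced probabilities. It would be useful to know whether a comparable number of moments identifies them.

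## A Appendix

### A.1 The variance of the sum

Let $T=X_1+\dots+X_d$. The *unit submodel* is the subset of $\Theta$ on which $f_j(x)=\sum_{k\in\mathrm{Pa}(j)}x_k$ and $\alpha_j=0$ for all $j$. The scales $\sigma,\tau$ remain free.

**Definition A.1 (Live paths).** A directed path $j\to k_1\to\dots\to k_s$ with $s\ge1$ is *live* under $a$ if $z_{k_1}=\dots=z_{k_s}=0$ and $w_{k_s}=0$. Let $n_j(a)$ be the number of live paths starting at $j$.

These are the routes by which $X_j^*$ can enter the reading at another node. Note that $n_j(a)$ depends only on the states $a_k$ with $k>j$.

**Lemma A.2 (One variance determines the class).** *In the unit submodel, $T$ has law $\mathcal N(0,V_a)$ under $a$, where $V_a=\sum_jv_j(a)$ and, with $n=n_j(a)$,*

$$
\begin{array}{c|cccc}
a_j=(z_j,w_j)&(0,0)&(0,1)&(1,0)&(1,1)\\ \hline
v_j(a)&(n+1)^2\sigma_j^2&\;n^2\sigma_j^2+\tau_j^2\;&(n+1)^2\tau_j^2&\;(n^2+1)\tau_j^2
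\end{array}
\tag{3}
$$

*Moreover, $a\sim b$ if and only if $V_a=V_b$ as polynomials in $(\sigma,\tau)$.*

*Proof.* **Step 1: The variance.** Put $\xi_j=(1-z_j)U_j+z_jO_j^{\rm mech}$. In the unit submodel, (1) reads

$$
X_j^*=\xi_j+(1-z_j)\sum_{k\in\mathrm{Pa}(j)}X_k^* .
$$

After repeated substitution, $\xi_j$ occurs $1-w_j$ times in $X_j$. For $k\ne j$, it occurs in $X_k$ once for each live path from $j$ to $k$. Hence

$$
T=\sum_{j=1}^d\Big[\big(n_j(a)+1-w_j\big)\,\xi_j+w_j\,O_j^{\rm meas}\Big].
$$

The variables $\xi_j$ and $O_j^{\rm meas}$ are independent centered Gaussians, which gives (3). If $a\sim b$, then $V_a$ and $V_b$ agree for all positive $\sigma,\tau$, and so they agree as polynomials.

**Step 2: Equal variances imply equivalence.** Suppose $V_a=V_b$. We use induction on the number of nodes at which $a$ and $b$ differ, the case $a=b$ being trivial.

Let $j$ be the last node with $a_j\ne b_j$. Then $n_j(a)=n_j(b)=:n$. Comparing the coefficients of $\sigma_j^2$ and $\tau_j^2$ gives $v_j(a)=v_j(b)$. For $n\ge1$, the four polynomials in (3) are distinct. For $n=0$, they are $\sigma_j^2,\tau_j^2,\tau_j^2,\tau_j^2$. Therefore $n=0$, and neither $a_j$ nor $b_j$ is clean.

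Let $a'$ be $a$ with $a_j$ replaced by $b_j$. We claim that $a\sim a'$. Fix an arbitrary $\theta\in\Theta$, not necessarily in the unit submodel, and a node $k\ne j$. If $w_k=1$, then $X_k=O_k^{\rm meas}$. Otherwise, expand $X_k=X_k^*$ backwards through (1), stopping at nodes with $z=1$. The expansion never reaches $X_j^*$, since that would exhibit a live path from $j$ to $k$.

Thus, under both $a$ and $a'$, the vector $(X_k)_{k\ne j}$ is the same function of the noises at nodes other than $j$. Under each of the two assignments, $X_j$ is either $O_j^{\rm mech}$ or $O_j^{\rm meas}$. It is therefore independent of that vector and has law $\mathcal N(\alpha_j,\tau_j^2)$. This proves the claim.

By Step 1, $V_{a'}=V_a=V_b$. Since $a'$ and $b$ differ at fewer nodes, induction gives $a\sim a'\sim b$. ∎

### A.2 Generic linear independence and identifiability

Define the moment matrix of the class representatives and its determinant by

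$$
H(\theta)=\left[\int(x_1+\dots+x_d)^{2k}\,d\mu_i^\theta(x)\right]_{i,k=0}^{M-1},
\qquad D(\theta)=\det H(\theta).
$$

**Theorem A.3 (Generic identifiability, full form).** *The function $D$ is a nonzero polynomial in $\theta$, so its zero set is Lebesgue-null. For every $\theta\in\Theta$ with $D(\theta)\ne0$:*

1. *the laws $\mu_0^\theta,\dots,\mu_{M-1}^\theta$ of all structural equivalence classes are linearly independent as finite signed measures, and their densities are linearly independent;*
2. *the mixture (2) determines all aggregate weights $m_0,\dots,m_{M-1}$;*
3. *the mixture (2) determines $\boldsymbol\pi_{\rm red}$ whenever its coordinates lie in $[0,1)$.*

*Proof.* **Step 1: The determinant.** By (1), under each assignment $T$ is a polynomial in $\theta$ and the $3d$ standard Gaussian noises. Its moments are therefore finite and polynomial in $\theta$, and so $D$ is a polynomial. On the unit submodel, Lemma A.2 gives $H_{ik}=(2k-1)!!\,V_{a^{(i)}}^k$. There,

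$$
D=\prod_{k=0}^{M-1}(2k-1)!!\;\prod_{i<l}\big(V_{a^{(l)}}-V_{a^{(i)}}\big).
$$

By the same lemma, each difference is a nonzero polynomial in $(\sigma,\tau)$. Hence $D$ is not identically zero.

**Step 2: The weights.** Let $D(\theta)\ne0$ and suppose $\sum_ic_i\mu_i^\theta=0$. Integrating $(x_1+\dots+x_d)^{2k}$ for $k=0,\dots,M-1$ gives $c^\top H(\theta)=0$, so $c=0$. A linear relation among the densities is also one among the measures, so part 1 follows. Part 2 follows by subtracting two representations of the same mixture.

**Step 3: The probabilities.** By (3), $\tau_j$ is absent from $V_a$ exactly when $a_j$ is clean. Equivalent assignments therefore have the same clean nodes. In particular, $\{\mathbf 0\}$ is a class, and the set $B_j$ of the four assignments that are clean outside $j$ is a union of classes. The weights thus determine $P(A=\mathbf 0)$ and $P(A\in B_j)$, and both are positive. Independence across nodes gives

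$$
P(A_j=a_j)=\frac{P(A=a)}{P(A\in B_j)}\qquad\text{for }a\in B_j .
\tag{4}
$$

Taking $a=\mathbf 0$ determines $1-\rho_j$ at every node.

Now let $j\notin\mathcal S$. Under every assignment in $B_j$, any edge leaving $j$ is a live path. The four assignments therefore share a value $n_j\ge1$, and by (3) they are pairwise inequivalent. As $B_j$ is a union of classes, each of them is a class by itself. So (4) determines the whole law of $(Z_j,W_j)$, and with it $\pi_j^{\rm mech}$ and $\pi_j^{\rm meas}$. ∎

**Remark A.4 (Scope).** With the two choices of monomials in Section 3.1, Theorem A.3 gives both the polynomial and the linear identifiability theorems of [1], including rates equal to zero. The proof also shows that the even moments of $T$ up to order $2M-2$ suffice in place of the full distribution.

At a sink $j$ we always have $n_j=0$, so by Step 2 of Lemma A.2 its three anomalous states are interchangeable. The mixture then depends on the rates at $j$ only through $\rho_j$, and no more can be identified there.
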